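# Gaps in the Feasible Number of Clusters Under Instance and Cluster Level Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constrained dendrogram is meant to offer a feasible clustering for each number of clusters $k$ between $k_{min}$ and $k_{max}$. For must-link, cannot-link and $\epsilon$ constraints, Davidson and Ravi proved that every value of $k$ between two *nested* feasible clusterings is feasible. We determine what happens without nesting. A finite nonempty set of positive integers is the set of feasible values of some instance if and only if it is an interval or omits 1, even for points on a line.

Suppose such a set has a gap, its first run of consecutive values ends at $a$, and its last run begins at $b$. The fewest cannot-link constraints that produce it is exactly $b-k_{min}+1$. With unrestricted dimension, the fewest points is between $2k_{max}-a$ and $2k_{max}-a+50$. The worst subset of $\{2,\ldots,N\}$ needs $2N+O(1)$ points in general, but $2N+(\log N)^{\Theta(1)}$ points in each fixed Euclidean dimension. Deciding whether an instance has a gap is $\Theta_2^p$-complete.

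## 1. INTRODUCTION AND MOTIVATION

Hierarchical clustering lets the user postpone the choice of $k$. Under constraints some choices may be unavailable, so one needs to know which values of $k$ can be offered. We call the set of these values the **spectrum** of the instance.

Davidson and Ravi [2] studied this question for three types of constraints (see also [1, 3]). A **must-link** (ML) constraint keeps two points together and a **cannot-link** (CL) constraint keeps them apart [7]. The **$\epsilon$-constraint** asks that each point which is not alone in its cluster be within distance $\epsilon$ of another member.

The introduction of [2] announces that all values between $k_{min}$ and $k_{max}$ are feasible. The supporting result, Theorem 6.1 of that paper, assumes that the two extreme clusterings are nested. That theorem is correct, but the announced statement fails for eight points on a line. We determine how badly it can fail, and what remains true.

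The closest earlier work concerns colorings of mixed hypergraphs, where the feasible numbers of colors can also have gaps. Jiang, Mubayi, Tuza, Voloshin and West [4] proved that the possible sets there are the intervals and the sets omitting 1. They also showed that a two-element set $\{s,t\}$ with a gap needs $2t-s$ vertices. Král' [5] gave small general constructions and showed that detecting a gap is **NP**-hard and **coNP**-hard. Zhao, Diao and Wang [8] found the smallest realizations having one coloring per feasible value.

Our questions are modeled on theirs, but their size bounds do not carry over. A hypergraph may impose any number of disjunctions on its vertices. A clustering instance has only one disjunction per point, and all of them come from one symmetric neighbor relation.

| Quantity | Setting | Lower bound | Upper bound |
|---|---|---|---|
| CL constraints for a given set with a gap | General, or the line | $b-k_{min}+1$ | $b-k_{min}+1$ |
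| Points for a given set with a gap | General | $2k_{max}-a$ | $2k_{max}-a+50$ |
| Points for the worst subset of $\{2,\ldots,N\}$, $N\ge4$ | General | $2N-2$ | $2N+48$ |
| Points for the worst subset of $\{2,\ldots,N\}$ | $\mathbb R^d$, $d$ fixed | $2N+(\log N)^{\Omega(1)}$ | $2N+(\log N)^{O(1)}$ |

Table 1: The Cost of Realizing a Set That Omits 1

Our contributions are as follows.

- We prove that, with $n$ points and $c$ CL constraints, every missing value lies strictly between $2k_{max}-n$ and $k_{min}+c-1$. No nesting is assumed (Section 3).
- We show that the first bound is tight to within an additive constant for *every* pattern of gaps (Section 4).
- We show that the second bound is exactly tight for every pattern, on the line, and we settle the complexity of detecting gaps (Section 5).
- We show that fixing the dimension costs a polylogarithmic number of extra points in the worst case (Section 6).

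## 2. THE SPECTRUM OF AN INSTANCE

An instance consists of $n$ points with a symmetric distance, a number $\epsilon>0$, and sets of ML and CL constraints. Two distinct points are **neighbors** if their distance is at most $\epsilon$. A clustering is **feasible** if it satisfies the ML, CL and $\epsilon$ constraints.

DEFINITION 2.1. *The **spectrum** $K$ is the set of all $k$ such that some feasible clustering has $k$ clusters. If $K$ is nonempty, $k_{min}$ and $k_{max}$ are its extreme elements, and $K$ has a **gap** if some integer between them is not in $K$. We write*
$$a=\min\{k\in K: k+1\notin K\},\qquad b=\max\{k\in K: k-1\notin K\}.$$

All missing values lie strictly between $a$ and $b$. We will use the following result.

THEOREM 2.1 ([2, Theorem 6.1]). *If a feasible clustering with $k_2$ clusters refines a feasible clustering with $k_1$ clusters, then $K$ contains every integer from $k_1$ to $k_2$.*

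**Example:** Let $\epsilon=1$ and $m\ge2$. For $1\le i\le m$, put $p_i,x_i,y_i,q_i$ at $5i,5i+1,5i+2,5i+3$. Must-link all the $x_i$ into a set $X$ and all the $y_i$ into a set $Y$. Add the CL constraints $\{p_i,y_i\}$ and $\{q_i,x_i\}$.

If $X$ and $Y$ are apart, each $x_i$ needs $p_i$ and each $y_i$ needs $q_i$, which gives two clusters. If they are together, every $p_i$ and $q_i$ is a singleton. Hence $K=\{2,2m+1\}$. For $m=2$, eight points have spectrum $\{2,5\}$. □

## 3. BOUNDING THE LOCATION OF GAPS

THEOREM 3.1. *If an instance with $n$ points and $c$ CL constraints has a gap, then*
$$n\ge 2k_{max}-a,\qquad k_{min}\ge2,\qquad c\ge b-k_{min}+1 .$$

In particular, the number of missing values is at most $k_{max}-a-1\le n/2-2$. The example attains all of these bounds. The next two subsections prove the theorem.

### 3.1 The Bound From the Number of Points

A **block** is a class of the transitive closure of the ML constraints. A block or cluster is **large** if it has at least two points. A point that forms a block by itself is **free**. A point of a large block is **needy** if it has no neighbor in that block, and a block is needy if it contains a needy point. Let $M$, $B$ and $\nu$ be the numbers of blocks, needy blocks and needy points.

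A **support map** $f$ of a feasible clustering $P$ assigns to each needy point $x$ a neighbor $f(x)$ in its cluster. The multigraph $H_f$ has the blocks as vertices. For each needy $x$, it has an edge joining the blocks of $x$ and $f(x)$.

LEMMA 3.1. *The components of $H_f$ form a feasible refinement of $P$. If $P$ has $k$ clusters and $k+1\notin K$, then $H_f$ has exactly $k$ components.*

Proof: Each component is a union of blocks inside a cluster of $P$, so the ML and CL constraints hold. A needy point $x$ stays with $f(x)$. Any other point of a large block has a neighbor in its block. A free point that is not a singleton equals $f(x)$ for some $x$, and stays with $x$. So the $\epsilon$-constraint holds. The last statement follows from Theorem 2.1. □

Apply the lemma to a feasible clustering with $a$ clusters. Then $a=M-\nu+\rho$, where $\rho\ge0$ is the cycle rank of $H_f$. Therefore
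$$n-2k_{max}+a=\big[n-M-\nu+B\big]+\big[2(M-k_{max})-B\big]+\rho. \tag{1}$$

The first bracket is nonnegative, because $n-M$ is the sum of $|X|-1$ over all blocks $X$.

For the second, take a feasible clustering with $k_{max}$ clusters. A cluster with $j$ blocks, of which $\beta$ are needy, contributes $2(j-1)-\beta$ to the bracket. If $j=1$, feasibility gives $\beta=0$. If $j\ge2$, then $2(j-1)\ge j\ge\beta$. This proves $n\ge2k_{max}-a$.

### 3.2 The Bound From the Number of CL Constraints

Call a point **stranded** if it has a CL constraint with each of its neighbors. This includes points with no neighbors. Let $i$ be the number of stranded points. They are singletons in every feasible clustering, so a gap implies $i<n$.

A feasible clustering with $i+1$ clusters would be refined by every feasible clustering, and Theorem 2.1 would exclude a gap. Thus $k_{min}\ge i+2$.

Now take a feasible clustering with $b$ clusters. Suppose it has $t$ large clusters and $s$ singletons that are not stranded. Since $b-1\notin K$, no merger is feasible.

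- Merging two large clusters preserves the ML and $\epsilon$ constraints. So some CL constraint joins each such pair.
- If a singleton $x$ is not stranded, it has a neighbor $y$ with which it has no CL constraint. Adding $x$ to the cluster of $y$ preserves the ML and $\epsilon$ constraints. So $x$ has a CL constraint with another point of that cluster, which is therefore large.

These constraints are all distinct. Hence
$$c\ge\binom t2+s\ge t+s-1=b-i-1\ge b-k_{min}+1.$$
This completes the proof of Theorem 3.1. □

## 4. REALIZING A SPECTRUM WITH FEW POINTS

Already the set $\{2,N\}$ needs $2N-2$ points when $N\ge4$. We now encode an arbitrary subset with only a constant number more. The points that make up the cluster count must therefore also select the value of $k$.

THEOREM 4.1. *(a) Every nonempty $K\subseteq\{2,\ldots,N\}$ is the spectrum of an instance with at most $2N+48$ points.*

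*(b) Every finite $K$ with a gap and $k_{min}\ge2$ is the spectrum of an instance with at most $2k_{max}-a+50$ points.*

*The instances may be taken Euclidean, in unrestricted dimension.*

Proof: It suffices to specify the neighbor relation. Let $\epsilon=1$, and give neighbors distance 1 and other pairs distance $1+\eta$. For small $\eta>0$ these distances are Euclidean, since the Gram matrix of a regular simplex stays positive definite under small perturbations.

We begin with Part (a). Let $m=\lceil (N-5)/8\rceil$. There are four large blocks $X_h$, with $h$ taken modulo 4. The free points are:

- $s_{h,j}$ and $t_{h,j}$ for each $h$ and $0\le j<m$;
- $r_0$ and $r_1$, where $r_h$ means $r_{h\bmod 2}$;
- for $i=0,1,2$, two literals $z_i,\bar z_i$ and $2^i$ weights of type $i$.

The points of the large blocks are called **demands**. Each demand has a list of free points, which are its neighbors. There are no other neighbor pairs. The demands are as follows.

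(D1) Each $X_h$ has a demand listing $r_h$ and all $s_{h+1,j}$, and a demand listing $r_h$ and all $t_{h+2,j}$.

(D2) For each $j$ and each $u\in\{s_{h,j},t_{h,j}\}$, the block $X_h$ has a demand listing $u$ and all $s_{h+1,l}$ with $l\ge j$.

(D3) For each $i$, both $X_0$ and $X_1$ have a demand listing $z_i,\bar z_i$.

(D4) For each weight $w$ of type $i$, the block $X_0$ has a demand listing $w,z_i$.

(D5) For each $o\in\{0,\ldots,7\}$, the block $X_0$ has one more demand. For each $i$, it lists $\bar z_i$ if bit $i$ of $o$ is 1, and $z_i$ otherwise. It also lists $r_0$ if $2+o\in K$, and every $s_{1,j}$ with $6+8j+o\in K$.

The CL constraints separate:

(C1) $X_h$ from $X_{h+1}$;

(C2) $r_h$ from every $s_{h+1,j}$;

(C3) $s_{h+1,l}$ from $s_{h,j}$ and $t_{h,j}$, for $j\le l$;

(C4) $s_{h+1,l}$ from $t_{h+2,j}$, for $j\ne l$;

(C5) $z_i$ from every weight of type $i$.

There are $16m+44\le2N+48$ points. The $\epsilon$-constraint says two things. Every demand shares a cluster with a point on its list. Every free point is a singleton or shares a cluster with a demand that lists it.

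Consider a feasible clustering, and let $C_h$ be the cluster containing $X_h$. We first locate the points $r,s,t$.

**Case 1:** Some $C_h$ contains $r_h$.

By (C2) it contains no $s_{h+1,j}$. By (D2) it contains every $s_{h,j}$ and $t_{h,j}$. Since $C_{h-1}\ne C_h$, (D1) puts $r_{h-1}$ in $C_{h-1}$. Repeating this argument gives $C_0=C_2$ and $C_1=C_3$, and these two clusters contain all the points $r,s,t$.

This arrangement satisfies (D1) and (D2). It also satisfies (C1)–(C4), since each of those constraints joins objects whose first indices have opposite parity.

**Case 2:** No $C_h$ contains $r_h$.

Then $r_0$ and $r_1$ are singletons. By (D1) and (C4), $C_h$ contains exactly one point $s_{h+1,\cdot}$ and exactly one point $t_{h+2,\cdot}$, and they have the same second index $j_h$.

The point $s_{h+1,j_h}$ is absent from $C_{h+1}$, so its demand (D2) in $X_{h+1}$ forces $j_{h+1}\ge j_h$. Going around the cycle, all four indices equal some $j$. Also $C_h\ne C_{h+2}$, because (C3) separates $s_{h+1,j}\in C_h$ from $t_{h,j}\in C_{h+2}$.

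For $l>j$, (D2) puts $s_{h,l}$ and $t_{h,l}$ in $C_h$. For $l<j$, (C3) excludes them from $C_h$. Their only other neighbors lie in $X_{h-1}$ and $X_{h-2}$ respectively, and the uniqueness shown above excludes them from those clusters. So these $8j$ points are singletons. We have found $6+8j$ clusters.

For every $j$ this arrangement satisfies (D1), (D2) and (C1)–(C4). Indeed, the only point of the opposite parity in $C_h$ is $s_{h+1,j}$, and none of its CL partners is in $C_h$.

In either case, (D3) puts one of $z_i,\bar z_i$ in $C_0$ and the other in $C_1$. Let $o$ be the sum of $2^i$ over those $i$ with $z_i\in C_0$. By (D4) and (C5), exactly $o$ weights are singletons and the others lie in $C_0$. The total number of clusters is $2+o$ in Case 1 and $6+8j+o$ in Case 2. These values cover $\{2,\ldots,N\}$, and each choice satisfies all requirements other than possibly (D5).

The demands (D5) for values other than $o$ are met by literals. The demand for $o$ is met exactly when the number of clusters belongs to $K$. This proves Part (a).

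For Part (b), apply the construction to $K'=\{k-a+2:k\in K,\ k\ge a\}$ with $N=k_{max}-a+2$. Add $k_{min}-2$ points with no neighbors. Also add $a-k_{min}$ **optional** free points to the list of the demand (D5) for $o=0$, and separate them by CL constraints from all $z_i$ and all $s_{1,j}$.

An optional point can join $C_0$ only in Case 1 with $o=0$. That arrangement was already feasible, and it is the only one that had two clusters. It now gives every value from $k_{min}$ to $a$. Every other arrangement gains exactly $a-2$ singletons. The spectrum is therefore $K$, and the number of points is at most $2N+48+a-2=2k_{max}-a+50$. □

Some additive constant is necessary. If all three terms of (1) vanish, then $B$ is even, $\nu\ge2B$, and $k_{max}-a=\nu-B/2$. This difference is either 0 or at least 3. Thus $\{2,4\}$ cannot be realized with six points.

## 5. REALIZING A SPECTRUM ON THE LINE

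### 5.1 Preliminaries

Let $\epsilon=10$. We place points in **sites**, which are subsets of the line more than $\epsilon$ apart from one another. In this section each site has diameter at most $\epsilon$. A **unit** is a block that is given a private two-point site, to make it large, and may have further points in other sites.

For distinct units, the **clause** $U\Rightarrow V_1\vee\cdots\vee V_r$ is a site containing one point of $U$ and two points of each $V_i$. The $\epsilon$-constraint holds at this site exactly when $U$ shares a cluster with some $V_i$. The view of the $\epsilon$-constraint as a disjunction, and the use of twin points, come from [1, 2].

Take two units $A_1,A_2$, called **anchors**, separated by one CL constraint. A Boolean variable is a pair of units $v,\bar v$ with the clauses $A_1\Rightarrow v\vee\bar v$ and $A_2\Rightarrow v\vee\bar v$. One literal must lie with each anchor, and the one with $A_1$ is called true. A Boolean clause $\ell_1\vee\cdots\vee\ell_r$ is imposed by $A_1\Rightarrow\ell_1\vee\cdots\vee\ell_r$. This gives the following.

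OBSERVATION 5.1. *Every CNF formula yields an instance of linear size on the line, with one CL constraint, whose feasible clusterings correspond bijectively to the satisfying assignments. Each has two clusters.*

A **switch** for a literal $\ell$ is a site containing a free point $w$, one point of $A_1$ and two points of $\ell$, together with one CL constraint between $w$ and $\ell$. If $\ell$ is false, the point of $A_1$ needs $w$ in its cluster. If $\ell$ is true, $w$ is separated from all its neighbors and is a singleton. So a switch adds one cluster exactly when $\ell$ is true.

### 5.2 Using the Fewest CL Constraints

THEOREM 5.1. *A finite nonempty set $K$ of positive integers is a spectrum if and only if it is an interval or $1\notin K$. Every such set is realized on the line with $O(k_{max})$ points. If it has a gap, exactly $b-k_{min}+1$ CL constraints suffice, which is the minimum.*

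Proof: Necessity and minimality follow from Theorem 3.1. An interval is realized by $k_{max}-k_{min}+1$ mutual neighbors and $k_{min}-1$ isolated points, with no ML or CL constraints.

Suppose $K$ has a gap and omits 1. An isolated point shifts the spectrum by one, so we may assume $k_{min}=2$.

Use variables $v_3,\ldots,v_b$, each with a switch, and impose $v_{j+1}\to v_j$. If the true variables are those with index at most $k$, there are $k$ clusters. For each $j\notin K$ with $2<j<b$, also impose $v_j\to v_{j+1}$. The spectrum is now $K\cap[2,b]$, and there are $b-1$ CL constraints.

Finally, add $k_{max}-b$ further switches for $v_b$, omitting their CL constraints. If $v_b$ is false, their free points must join $A_1$. If it is true, each may join $A_1$ or remain a singleton. This supplies the last run $b,\ldots,k_{max}$. □

The absence of gaps does not guarantee a dendrogram either. Use $v_3,\ldots,v_N$ with their switches and only the clauses $v_{j+1}\to v_j$. Every $k$ from 2 to $N$ is feasible. However, any two feasible clusterings put some literal with different anchors, so neither refines the other. Every feasible dendrogram has just one level.

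### 5.3 The Complexity of Detecting a Gap

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with nonadaptive queries to an **NP** oracle.

THEOREM 5.2. *The following hold in general and for points on the line.*

*(a) Given feasible clusterings with two and four clusters, deciding whether one with three clusters exists is **NP**-complete, even with only three CL constraints.*

*(b) Deciding whether the spectrum has a gap is $\Theta_2^p$-complete.*

Proof: Testing whether $k\in K$ is in **NP**. Asking this for all $k\le n$ gives membership in Part (b).

Use the instance with variables $v_3,\ldots,v_N$ just described. We can make a value $k\ge3$ feasible exactly when a CNF formula $\varphi$ on fresh variables is satisfiable. To do so, impose $\bar v_k\vee v_{k+1}\vee C$ for each clause $C$ of $\varphi$, omitting $v_{k+1}$ if $k=N$. Taking $N=4$ and $k=3$ proves Part (a).

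For Part (b), we use Wagner's theorem [6] that the following problem is $\Theta_2^p$-hard.

Instance: Formulas $\varphi_1,\ldots,\varphi_{2m}$, of which the satisfiable ones form an initial segment.

Question: Is the number of satisfiable formulas odd?

Take $N=2m+2$. Attach $\varphi_{2i-1}$ to the value $2i+2$ and $\varphi_{2i}$ to the value $2i+1$. If $2i$ formulas are satisfiable, then $K=\{2,\ldots,2i+2\}$. If $2i-1$ are satisfiable, then $K=\{2,\ldots,2i\}\cup\{2i+2\}$. □

The number three in Part (a) is optimal, since Theorem 3.1 excludes gaps when $c\le2$.

## 6. THE COST OF A FIXED DIMENSION

Let $F_d(N)$ be the least $n$ such that every nonempty subset of $\{2,\ldots,N\}$ is the spectrum of an instance with at most $n$ points in Euclidean $\mathbb R^d$.

THEOREM 6.1. *For each fixed $d\ge1$, as $N\to\infty$,*
$$2N+\Omega\big((\log N)^{1/(2\cdot3^d+2)}\big)\ \le\ F_d(N)\ \le\ 2N+(\log N)^{O(1)}.$$

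Proof: The lower bound is proved in the Appendix. For the upper bound we work on the line, with $N$ large and $K\subseteq\{2,\ldots,N\}$. A small formula will choose $k$. The set $K$ will be stored in CL constraints on the points that make up the cluster count.

**Placing units.** Add anchors $A_3,A_4$, each separated from $A_2$ by a CL constraint. We can impose the rule "if $\ell$ is true, then $U$ lies with $A_h$" using $O(1)$ points.

For $h=2$, use $A_2\Rightarrow U\vee\ell$. For $h\ne2$, take a new unit $W$ and the clauses
$$A_h\Rightarrow U\vee W,\qquad A_2\Rightarrow W\vee\ell,\qquad W\Rightarrow A_2\vee A_h .$$
If $\ell$ is true, $W$ lies with $A_2$, which forces $U$ to lie with $A_h$. If $\ell$ is false, placing $W$ with $A_h$ satisfies all three clauses.

Such rules also control whether the anchors occupy two or four clusters. For two, place $A_3$ and $A_4$ with $A_1$. For four, give each pair among $A_1,A_3,A_4$ two new units separated by a CL constraint, and place one with each anchor of the pair. In the two-cluster state these two units are placed with $A_1$ and $A_2$.

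**Cells and groups.** A **cell** is a site with six points $p,x,y,q,z,p'$ at offsets $-9,-6,0,1,6,9$. The point $y$ is a neighbor of the other five. The neighbors of $x$ are $p,y,q$, and those of $z$ are $y,q,p'$. The points $p,q,p'$ are free, and CL constraints separate $q$ from $p$ and $p'$.

Create $m=\lceil N/3\rceil$ cells, and choose $\tau$ with $2^{\tau+2}\le m<2^{\tau+3}$. Divide the cells into $O(\log N)$ groups with sizes in $\{1,2,4,\ldots,2^\tau\}$, using each size at least twice. If any one group is set aside, every size still occurs. So the subset sums of the remaining sizes include every integer from 0 to their total.

Each group has units $X,Y,Z,E,E',R$. The points $x,y,z$ of its cells belong to $X,Y,Z$ respectively. CL constraints separate $E$ from all its points $p,p'$, and $E'$ from all its points $q$. The units are placed according to one of the three modes in Table 2.

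| Mode | $X$ | $Y$ | $Z$ | $E$ | $E'$ | $R$ |
|---|---|---|---|---|---|---|
| Held | $A_1$ | $A_2$ | $A_1$ | $A_2$ | $A_1$ | $A_1$ |
| Released | $A_1$ | $A_1$ | $A_1$ | $A_1$ | $A_1$ | $A_1$ |
| Tested | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $A_4$ | $A_2$ |

Table 2: Placement of the Units of a Group

**Storing $K$.** For $2\le k\le N$, write $N-k=16i+o$ with $0\le o<16$. Note that $i<2^{\tau+1}$. Create a **signal** unit for each of the two possible values of each of the $\tau+1$ bits of $i$, and for each possible value of $o$. Signals that agree with the chosen $k$ are placed with $A_3$, and the others with $A_4$.

For each $0\le t\le\tau$, designate one group $T_t$ of size $2^t$, and number its cells $2^t,\ldots,2^{t+1}-1$. Within this group, add CL constraints separating:

(a) the first $q$ from $R$, and the last $q$ from $X$;

(b) $p_j$ from $q_{j+1}$, for consecutive cells;

(c) $q_j$ from every bit signal that disagrees with $j$, and from every signal $o$ with $N-16j-o\notin K$.

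CLAIM 6.1. *A held group adds no clusters, and a released group adds three per cell. Both modes can always be completed feasibly. If the four anchors are apart and the signals describe $k$ with $2^t\le i<2^{t+1}$, then the tested mode of $T_t$ can be completed exactly when $k\in K$. It adds no clusters.*

Proof: In a held group, $q$ cannot lie with $A_1$. Thus $x$ needs $p$, $z$ needs $p'$, and then $y$ needs $q$. This satisfies all CL constraints, since every $q$ lies with $A_2$ and none of its CL partners does.

In a released group, $x,y,z$ supply neighbors for one another. The units $E,E'$ exclude the free points from that cluster. Neighboring free points are separated by CL constraints, so all three are singletons.

In a tested group, $x,y,z$ lie in different clusters, and each must take one of the three free points. The possible placements of $(p,q,p')$ are
$$(A_2,A_1,A_3),\qquad(A_1,A_3,A_2),\qquad(A_1,A_2,A_3).$$
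The first $q$ does not lie with $A_2$. If $q_j$ lies with $A_1$, then $p_j$ lies with $A_2$, so $q_{j+1}$ does not. The last $q$ does not lie with $A_1$. Hence some $q_j$ lies with $A_3$, and (c) gives $j=i$ and $k\in K$.

Conversely, if $k\in K$, use the first placement for $j<i$, the second for $j=i$ and the third for $j>i$. All constraints of the group hold. This proves the claim.

**The formula.** A **plan** consists of a value $k\in\{2,\ldots,N\}$, a mode for each group, and truth values for two variables with switches. Let $u$ be the number of released cells and $e$ the number of these two variables that are true. Put $g=2$ if $k\le3$, and $g=4$ otherwise. The plan is valid if $k=g+3u+e$ and the following condition holds.

- If $k\le3$ or $i=0$, then $k\in K$ and no group is tested.
- Otherwise, exactly the group $T_{\lfloor\log_2i\rfloor}$ is tested.

A plan has $O(\log N)$ bits, and its validity depends on the membership of at most 18 values in $K$. So a circuit of size $(\log N)^{O(1)}$ checks validity and computes the prescribed placements, with the anchors occupying $g$ clusters. Encode the circuit in CNF with one variable per gate, require validity, and impose the placements.

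Every unit now lies with an anchor. By Claim 6.1, a valid plan extends to a feasible clustering exactly when $k\in K$, and that clustering has $k$ clusters.

It remains to find a valid plan for each $k\in K$. Write $k-g=3u+e$ with $0\le e\le2$. The tested group, if there is one, has at most $i$ cells, and
$$u+i\le k/3+(N-k)/16\le m.$$
Hence some collection of the other groups has exactly $u$ cells. Release these groups and hold the remaining untested ones.

The instance has $6m+(\log N)^{O(1)}=2N+(\log N)^{O(1)}$ points. □

## 7. CONCLUSION

Under ML, CL and $\epsilon$ constraints, any nonempty finite set that omits 1 can be the set of feasible numbers of clusters, even in one dimension. The guarantee that survives without nesting is that missing values lie between $2k_{max}-n$ and $k_{min}+c-1$. For every pattern of gaps, the upper end of this window is attained exactly by some instance. In unrestricted dimension, the lower end is attained to within 50.

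Two quantities remain undetermined: the best additive constant in Theorem 4.1, and the exponent of $\log N$ in Theorem 6.1.

## 8. REFERENCES

[1] I. Davidson and S. S. Ravi, "Clustering with Constraints: Feasibility Issues and the k-Means Algorithm", *5th SIAM Data Mining Conf.*, 2005.

[2] I. Davidson and S. S. Ravi, "Towards Efficient and Improved Hierarchical Clustering With Instance and Cluster Level Constraints", manuscript, University at Albany.

[3] I. Davidson and S. S. Ravi, "Using Instance-Level Constraints in Agglomerative Hierarchical Clustering: Theoretical and Empirical Results", *Data Mining and Knowledge Discovery*, Vol. 18, 2009.

[4] T. Jiang, D. Mubayi, Zs. Tuza, V. Voloshin and D. B. West, "The Chromatic Spectrum of Mixed Hypergraphs", *Graphs and Combinatorics*, Vol. 18, 2002.

[5] D. Král', "On Feasible Sets of Mixed Hypergraphs", *Electronic J. Combinatorics*, Vol. 11, 2004.

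[6] K. W. Wagner, "More Complicated Questions About Maxima and Minima, and Some Closures of NP", *Theoretical Computer Science*, Vol. 51, 1987.

[7] K. Wagstaff and C. Cardie, "Clustering with Instance-Level Constraints", *17th ICML*, 2000.

[8] P. Zhao, K. Diao and K. Wang, "The Smallest One-Realization of a Given Set", *Electronic J. Combinatorics*, Vol. 19, 2012.

## 9. APPENDIX A

**Proof of the Lower Bound in Theorem 6.1**

Proof: Let $N$ be large, let $\kappa=2\cdot3^d$, and take
$$K=\{2,N\}\cup\{N-2^i: i\ge1,\ 2^i\le N/4\}.$$
This set contains no consecutive integers and no value strictly between 2 and $3N/4$. Suppose it is realized in $\mathbb R^d$ with $n=2N-2+D$ points. We may assume $D\le N$. Implied constants below depend only on $d$.

Let $P$ and $Q$ be feasible clusterings with 2 and $N$ clusters. For every support map of $P$, each of the three terms on the right of (1) is at most $D$.

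The first bracket counts the non-needy points in needy blocks, plus $|X|-1$ for each other large block $X$. Thus large blocks contain at most $2D$ non-needy points in all.

Call a cluster of $Q$ a **couple** if it consists of exactly two blocks, both needy. Any other cluster with $j\ge2$ blocks contributes at least $\max(1,j-2)\ge j/3$ to the second bracket. Thus all but at most $3D$ needy blocks lie in couples.

CLAIM 9.1. *One can mark at most $2D$ needy points so that no two unmarked needy points in the same cluster of $P$ are neighbors. Every point then has at most $\kappa$ unmarked needy neighbors.*

Proof of claim: Consider the neighbor pairs of needy points that lie in a common cluster of $P$. Take a maximal matching of such pairs and mark its endpoints. Choose a support map that sends matched points to each other. Each matched pair gives two parallel edges, so the matching has at most $\rho\le D$ pairs.

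By comparing volumes, a ball of radius $\epsilon$ contains at most $3^d$ points at mutual distances greater than $\epsilon$. Since $P$ has two clusters, the claim follows.

CLAIM 9.2. *The number $L$ of large blocks is $O(D+1)$, and $0\le M-N=O(D+1)$.*

Proof of claim: Fix a support map $f$ of $P$. A value of $f$ in a large block is non-needy, or marked, or the image of a marked point. So at most $6D$ couples contain a value of $f$. Call the other couples **clean**.

Suppose there are at least $8(D+1)$ clean couples. Choose the $D+1$ with the fewest needy points, and let $\nu'$ be their total number of needy points. Then $2(D+1)\le\nu'\le n/8$.

Delete the edges of these $\nu'$ points from $H_f$. This isolates the blocks of the chosen couples. Now join the two blocks of each chosen couple.

The resulting components form a feasible clustering. The chosen couples are clusters of $Q$, and the proof of Lemma 3.1 applies to all other components.

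Since $\rho\le D$, the deletions add between $\nu'-D$ and $\nu'$ components. The joins remove $D+1$. So the number of clusters is at least $2+\nu'-D-(D+1)\ge3$ and at most $1+n/8<3N/4$. This contradicts the choice of $K$.

Hence $B=O(D+1)$. The first bracket of (1) gives $L\le B+D$, and the second gives $M-N\le(B+D)/2$. This proves the claim.

Call an unmarked needy point **regular** if all its neighbors in large blocks are unmarked needy points. By Claim 9.1, at most $2D+4\kappa D$ needy points are not regular.

The **type** of a regular point consists of its block and the set of large blocks that contain its neighbors. This set has at most $\kappa$ members. The number of types is therefore
$$T\le(L+1)^{\kappa+1}=O\big((D+1)^{\kappa+1}\big).$$

CLAIM 9.3. *There is a constant $\lambda\ge1$ such that, for every $k\in K$ with $N-k\ge\lambda(D+1)$, some type has a number $w$ of points satisfying*
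$$w/(2\kappa)\le N-k\le2Tw .$$

Proof of claim: Fix a feasible clustering with $k$ clusters. Call a regular point **exposed** if none of its neighbors in large blocks lies in its cluster. Whether a point is exposed depends only on its type. Let $u$ be the number of exposed points.

Each exposed point has a free neighbor in its cluster, and a free point serves at most $\kappa$ of them. So at least $u/\kappa$ free points share clusters with large blocks. This gives $M-k\ge u/\kappa$.

Next, choose a support map $f'$ of this clustering that uses a point of a large block whenever possible. Since $k+1\notin K$, Lemma 3.1 shows that $H_{f'}$ has $k$ components. Its non-isolated vertices are large blocks and at most $u+O(D)$ free points. Hence $M-k\le L+u+O(D)$.

By Claim 9.2,
$$u/\kappa-O(D+1)\le N-k\le u+O(D+1).$$
For a sufficiently large $\lambda$, this gives $u/(2\kappa)\le N-k\le2u$. In particular $u>0$. If $w$ is the size of the largest exposed type, then $w\le u\le Tw$. This proves the claim.

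As $k$ ranges over $K$, the difference $N-k$ takes at least $\log_2N-3$ values that are powers of two. At most $1+\log_2(\lambda(D+1))$ of them are smaller than $\lambda(D+1)$. By Claim 9.3, each type accounts for at most $1+\log_2(4\kappa T)$ of the others. Therefore $\log N=O\big((D+1)^{\kappa+2}\big)$, which gives $D=\Omega\big((\log N)^{1/(\kappa+2)}\big)$. This completes the proof of Theorem 6.1. □
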